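# An Elementary Proof of the Measurement Bound for Block Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Lu, Xu, Wang and Tian on the number of noisy Gaussian measurements from which block orthogonal matching pursuit (BOMP) recovers a block sparse support. The noise is handled by one application of the Pythagorean theorem, so no coherence or operator norm is estimated. The smallest singular value of the support matrix, on which the earlier analyses rest, is replaced by finitely many chi-square variables. A union bound then gives the theorem, for every block length and with a smaller failure probability. No result on random matrices and no correlation inequality is needed. The same authors' product bound on the recovery probability follows from a short additional argument.

## I. Introduction

A cognitive radio has to find the occupied bands of a wide spectrum before it can use the idle ones. Compressive spectrum sensing does this from a small number of linear measurements. Occupied frequencies come in contiguous groups, which makes block orthogonal matching pursuit (BOMP) [2] a natural decoder. The basic design question is how many measurements it requires.

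Lu, Xu, Wang and Tian [1] give an answer for Gaussian matrices and bounded noise. Their main result, [1, Theorem 2], is an explicit number of measurements that guarantees recovery with probability at least $1-\omega/N-\omega/\sqrt{\pi d}$. Here $N$ is the signal length, $d$ is the block length and $\omega\in(0,1)$ is a parameter. They deduce it from a product bound on the recovery probability, [1, Theorem 1]. Both results are proved here.

### A. Related Works

Tropp and Gilbert [3] analyzed the noiseless case with $d=1$. They compare the algorithm with a run restricted to the true support, whose residuals are independent of the incorrect columns. This device is also used here. Wen, Zhang and Yu [4] sharpened the bounds of [3], and [1] extends their argument to blocks and noise. Fletcher and Rangan [5] and Joseph [6] treat random noise for $d=1$, and normalize the correlations by the noisy residual, as we do.

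All these analyses bound the correct correlations through the smallest singular value of the support matrix. They therefore need a result on random matrices, such as the Davidson–Szarek bound [7] in [1], [4], or the Marčenko–Pastur limits in [5].

The proof in [1] has two further layers. It splits each correlation into a signal part and a noise part, and bounds the latter through the sub-coherence of the matrix. It then reaches the measurement bound through the product bound, which rests on an Anderson-type inequality and a Šidák-type inequality for gamma vectors.

Three more known ideas appear below. Pairing the residual with the signal is standard for greedy algorithms [4], [8]. Wainwright [9] analyzed the exhaustive decoder using the chi-square law of a projected signal and a union bound over index sets. The Gauss–Markov structure of the incorrect correlations, used only in Appendix E, was observed in [5].

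### B. Our Contributions

The proof is simplified in three ways.

1. **The noise is not separated from the signal.** The noiseless residual lies within distance $\epsilon$ of the line spanned by the actual residual, where $\epsilon$ is the noise level. The Pythagorean theorem turns this fact into a selection condition (Lemma 3). The sub-coherence and the eigenvalue estimates disappear.

2. **No singular value is needed.** For a fixed signal with $k$ nonzero blocks, correct selections can produce at most $2^k$ noiseless residuals. Their squared lengths are scaled chi-square variables, and the binomial theorem sums their lower tails (Lemma 2). The resulting exponent is twice the one supplied by the singular value bound.

3. **The measurement bound is reached directly.** A union bound gives a single recovery criterion (Theorem 1(a)). Substituting the parameters of [1] into it proves the main theorem (Theorem 2), without the product bound.

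Section II fixes the model and states two probability estimates. Section III states the results, and Section IV concludes. The appendices contain the proofs. The main theorem uses only Appendices A–D.

## II. Preliminaries

### A. Notations

The Euclidean norm is written $\|\cdot\|$. A vector $\mathbf x\in\mathbb R^N$ with $N=Rd$ is divided into $R$ blocks $\mathbf x[i]\in\mathbb R^d$. A matrix $\mathbf D\in\mathbb R^{M\times N}$ is divided likewise into blocks $\mathbf D[i]\in\mathbb R^{M\times d}$. For an index set $S$, the symbols $\mathbf x_S$ and $\mathbf D_S$ collect the blocks in $S$. The matrix $\mathbf P_S^\perp$ is the orthogonal projection onto the orthogonal complement of the range of $\mathbf D_S$. A chi-square variable with $m$ degrees of freedom is written $\chi^2_m$.

### B. System Model

Throughout the paper,

$$
\mathbf y=\mathbf D\mathbf x+\mathbf n,\qquad \|\mathbf n\|\le\epsilon, \tag{1}
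$$

where $\mathbf D$ has i.i.d. $\mathcal N(0,1/M)$ entries. The signal $\mathbf x$ is fixed. Its nonzero blocks form a set $\Omega$ of size $k$, with complement $\bar\Omega$. We take $1\le k<R$, since recovery is automatic otherwise. Put

$$
a=\min_{i\in\Omega}\|\mathbf x[i]\|,\qquad \sigma=\sqrt{kd/M}.
$$

The disparity condition of [1, Definition 1] holds for every signal by the Cauchy–Schwarz inequality, so it is omitted.

The noise may be any fixed vector satisfying (1). It may also be random, provided that $(\mathbf D_\Omega,\mathbf n)$ is independent of $\mathbf D_{\bar\Omega}$. The argument of [1] relies on this independence as well, when it applies [1, Lemma 5] to directions that depend on $\mathbf n$ through the selected indices.

BOMP starts from $S=\emptyset$. In each iteration it forms the residual $\mathbf r=\mathbf P_S^\perp\mathbf y$ and adds to $S$ an index $j\notin S$ that maximizes $\|\mathbf D[j]^T\mathbf r\|$. Ties go to the smallest index. Let $E$ be the event that $S=\Omega$ after $k$ iterations. If $\epsilon=0$ and $M\ge kd$, the final least squares estimate equals $\mathbf x$ almost surely on $E$.

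### C. Useful Definitions and Lemmas

**Definition 1.** For $q>0$, let

$$
p(q)=\frac{\big((1+q)e^{-q}\big)^{d/2}}{q\sqrt{\pi d}}.
$$

This function is decreasing, because $1/q$ and $(1+q)e^{-q}$ are.

**Definition 2.** For $S\subsetneq\Omega$, the noiseless residual is

$$
\mathbf v_S=\mathbf P_S^\perp\mathbf D\mathbf x=\mathbf P_S^\perp\mathbf D_{\Omega\setminus S}\mathbf x_{\Omega\setminus S}.
$$

The first lemma records two standard scalar estimates, of which (a) is also used in [1].

**Lemma 1.** *For $q>0$ and $0<\lambda<1$,*

*(a)* $\ \mathrm P\big(\chi^2_d>d(1+q)\big)\le p(q)$;

*(b)* $\ \mathrm P\big(\chi^2_m\le\lambda^2M\big)\le\lambda^m e^{(1-\lambda^2)M/2}$.

The second lemma takes the place of the singular value bound.

**Lemma 2.** *Suppose that $\sigma\le1/2$, $\zeta>0$ and $\lambda=1-\sigma-\zeta>0$. Then the event*

$$
F=\big\{\|\mathbf v_S\|>\lambda\|\mathbf x_{\Omega\setminus S}\|\ \text{ for all }S\subsetneq\Omega\big\}
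$$

*has probability at least $1-e^{-\zeta^2M}$.*

*Proof.* See Appendix A for both lemmas.

## III. Lower Bound of Necessary Number of Measurements

### A. Main Theoretical Results

A deterministic condition for one correct iteration comes first. It yields a bound on the recovery probability, and then the number of measurements. That number is called "necessary" in [1], [4], although the statement proved about it is sufficiency.

#### 1) Exact Support Selection Condition

**Lemma 3.** *Let $S\subsetneq\Omega$ and $U=\Omega\setminus S$, and suppose that $\|\mathbf v_S\|>\epsilon$. Then $\mathbf r=\mathbf P_S^\perp\mathbf y$ is nonzero. If $\mathbf g=\mathbf r/\|\mathbf r\|$ satisfies*

$$
\max_{j\notin\Omega}\|\mathbf D[j]^T\mathbf g\|^2<\frac{\|\mathbf v_S\|^2-\epsilon^2}{|U|\,\|\mathbf x_U\|^2}, \tag{2}
$$

*then the index that BOMP adds to $S$ belongs to $U$.*

*Proof.* See Appendix B.

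#### 2) Probability of Exact Recovery

**Theorem 1.** *Let $\zeta>0$ and $q>0$ satisfy*

$$
1-\sigma-\zeta\ \ge\ \sqrt{\sigma^2(1+q)+\epsilon^2/a^2}. \tag{3}
$$

*(a) The recovery probability satisfies*

$$
\mathrm P(E)\ge1-e^{-\zeta^2M}-k(R-k)\,p(q). \tag{4}
$$

*(b) If $p(q)\le1$, and $q_t$ is defined by $1+q_t=k(1+q)/t$, then also*

$$
\mathrm P(E)\ge\big(1-e^{-\zeta^2M}\big)\prod_{t=1}^k\big(1-p(q_t)\big)^{R-k}. \tag{5}
$$

*Proof.* See Appendix C for (a) and Appendix E for (b).

The results of [1] measure the noise through the quantities

$$
\beta_1=2\epsilon\sqrt{1+(d-1)\nu},\qquad \rho=\beta_1/a,
$$

where $\nu$ is the sub-coherence of $\mathbf D$. Below, $\nu$ may be any nonnegative number, because the proofs use only $\epsilon/a\le\rho/2$. Every value of the sub-coherence is therefore covered.

Part (b) contains [1, Theorem 1], with $e^{-\zeta^2M}$ in place of $e^{-\zeta^2M/2}$.

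**Corollary 1.** *Let $c_0>0$ satisfy $p(c_0)<1$, and put $\gamma=\sigma\sqrt{1+c_0}$. Suppose that*

$$
0<\zeta\le1-\sigma-\frac\gamma2-\sqrt{\frac{\gamma^2}4+\rho},
$$

*and set $\lambda=1-\sigma-\zeta$ and $\eta=\lambda-\rho/\lambda$. Then*

$$
\mathrm P(E)\ge\big(1-e^{-\zeta^2M}\big)\prod_{t=1}^k\left(1-p\Big(\frac{M\eta^2}{td}-1\Big)\right)^{R-k}. \tag{6}
$$

*Proof.* The number $\lambda$ is at least the larger root of $z^2-\gamma z-\rho$, so $\gamma\le\eta\le\lambda<1$. Define $q$ by $\eta^2=\sigma^2(1+q)$. Then $q\ge c_0$, and hence $p(q)<1$. Moreover,

$$
1>\lambda^2-\eta^2\ge\lambda(\lambda-\eta)=\rho,
$$

so $\lambda^2-\eta^2\ge\rho^2\ge\epsilon^2/a^2$. This is (3), and (5) becomes (6). ∎

*Remark 1.* One may take the supremum of (6) over $\zeta$. In [1, (11)] the supremum sign stands before only one factor. Since the product also depends on $\zeta$, we read it as covering the whole expression. This agrees with the proof in [1] and with [4, Theorem 1].

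#### 3) Necessary Number of Measurements

**Theorem 2.** *Let $d\ge1$, $\omega\in(0,1)$ and $a>\beta_1$. Define*

$$
\xi=\max\Big\{1,\ \frac{R-k}{\ln N}\,4^{2d}ke^{-d/2}\Big\},\qquad
Q=\Big(\frac{\xi\ln N}{\omega}\Big)^{\frac1{3d/2+1}},
$$

$$
L=\sqrt{2\ln(N/\omega)},\qquad \beta_2=\sqrt k+L,\qquad \beta_3=a\sqrt{kd(1+Q)}.
$$

*If*

$$
\sqrt M\ \ge\ L+\sqrt{kd}+\frac{\beta_1\beta_2+\frac12\beta_3+\sqrt{(\beta_1\beta_2+\frac12\beta_3)^2+(a-\beta_1)\beta_1\beta_2^2}}{a-\beta_1}, \tag{7}
$$

*then*

$$
\mathrm P(E)\ \ge\ 1-\Big(\frac\omega N\Big)^2-\frac{e^{-d}\,\omega}{\sqrt{\pi d}}\ \ge\ 1-\frac\omega N-\frac\omega{\sqrt{\pi d}}. \tag{8}
$$

*Proof.* See Appendix D.

*Remark 2.* The hypothesis [1, (19)] requires $M$ to be at least the maximum of two expressions. The second expression is exactly the square of the right side of (7). Thus Theorem 2 proves [1, Theorem 2] with its printed constants. It also shows that the first expression and the restriction $d>2$ can be dropped. The noiseless bound [1, Corollary 4] is the case $\epsilon=0$.

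*Remark 3.* The inequality $a>\beta_1$ is implicit in [1, Theorem 2]. The proof there uses the interval of [1, Theorem 1], which is empty otherwise, and the inequality is written out in the proof of [1, Corollary 5].

It cannot be omitted. Take $k=1$, $d=3$, $R=M^2$, $a=1$, bounded $\nu$, and a fixed noise vector of norm $\epsilon=M^{2/3}$. The right side of [1, (19)] is then $O(M^{2/3}\ln M)$, so that hypothesis holds for large $M$. For the correct block and one fixed incorrect block, the vectors $\sqrt M\,\mathbf D[j]^T\mathbf y/\epsilon$ differ from the independent standard Gaussian vectors $\sqrt M\,\mathbf D[j]^T\mathbf n/\epsilon$ by $O(M^{-1/6})$ in probability. Hence $\limsup\mathrm P(E)\le1/2$, whereas the last expression in (8) eventually exceeds $2/3$.

## IV. Conclusion

The measurement bound of [1] comes down to comparing two families of chi-square variables. One gives the lengths of the noiseless residuals, and the other gives the correlations of the incorrect blocks. The Pythagorean theorem links the two and accounts for the noise through the single term $\epsilon^2/a^2$ in (3). This criterion involves no coherence parameter. It can be met whenever $\epsilon<a$, whereas the bounds of [1] require $\epsilon<a/2$.

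## Appendix A: Proof of Lemma 1 and Lemma 2

*Proof of Lemma 1.* (a) The density $f(z)=z^{d/2-1}e^{-z/2}/(2^{d/2}\Gamma(d/2))$ satisfies $(z-d)f(z)=-2(zf(z))'$. With $z_0=d(1+q)$,

$$
dq\,\mathrm P(\chi^2_d>z_0)\le\int_{z_0}^\infty(z-d)f(z)\,\mathrm dz=2z_0f(z_0)\le\sqrt{\frac d\pi}\,\big((1+q)e^{-q}\big)^{d/2}.
$$

The last step is Stirling's inequality $\Gamma(s)\ge\sqrt{2\pi/s}\,(s/e)^s$ at $s=d/2$.

(b) Apply Markov's inequality to $e^{-\theta\chi^2_m}$, whose mean is $(1+2\theta)^{-m/2}$, with $1+2\theta=\lambda^{-2}$. ∎

*Proof of Lemma 2.* Fix $S\subsetneq\Omega$ and put $U=\Omega\setminus S$. The vector $\sqrt M\,\mathbf D_U\mathbf x_U/\|\mathbf x_U\|$ is standard Gaussian. It is independent of $\mathbf P_S^\perp$, which almost surely has rank $M-|S|d$. Therefore

$$
M\|\mathbf v_S\|^2/\|\mathbf x_U\|^2\sim\chi^2_{M-|S|d}.
$$

Lemma 1(b) and the binomial theorem give

$$
1-\mathrm P(F)\le e^{(1-\lambda^2)M/2}\sum_{s=0}^k\binom ks\lambda^{M-sd}
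=e^{(1-\lambda^2)M/2}\,\lambda^{M-kd}\,(1+\lambda^d)^k.
$$

Since $(1+\lambda^d)^k\le e^{kd\lambda}$ and $kd=\sigma^2M$, this is at most $e^{M\phi}$, where

$$
\phi=\frac{1-\lambda^2}2+(1-\sigma^2)\ln\lambda+\sigma^2\lambda.
$$

Write $\delta=1-\lambda=\sigma+\zeta$. Substituting $\ln\lambda\le-\delta-\delta^2/2-\delta^3/3$ yields

$$
\phi\le\sigma^2-\delta^2-\delta^2\Big(\frac\delta3-\frac{\sigma^2}2-\frac{\sigma^2\delta}3\Big).
$$

We have $\sigma^2\le\delta/2$ and $\sigma^2\le1/4$, so the bracket is at least $\delta/3-\delta/4-\delta/12=0$. Hence $\phi\le\sigma^2-\delta^2\le-\zeta^2$. ∎

## Appendix B: Proof of Lemma 3

We have $\|\mathbf r-\mathbf v_S\|=\|\mathbf P_S^\perp\mathbf n\|\le\epsilon<\|\mathbf v_S\|$. Thus $\mathbf r\ne\mathbf 0$, and $\mathbf v_S$ lies within distance $\epsilon$ of the line spanned by $\mathbf g$. The Pythagorean theorem, the identity $\mathbf P_S^\perp\mathbf g=\mathbf g$ and the Cauchy–Schwarz inequality give, in turn,

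$$
\|\mathbf v_S\|^2-\epsilon^2\ \le\ \langle\mathbf g,\mathbf v_S\rangle^2\ =\ \langle\mathbf D_U^T\mathbf g,\mathbf x_U\rangle^2\ \le\ \|\mathbf x_U\|^2\sum_{i\in U}\|\mathbf D[i]^T\mathbf g\|^2.
$$

So for some $i\in U$, the value $\|\mathbf D[i]^T\mathbf g\|^2$ is at least the right side of (2). Under (2), this block has a strictly larger correlation than every incorrect block. ∎

## Appendix C: Proof of Theorem 1(a)

Put $\lambda=1-\sigma-\zeta$. Condition (3) gives $\lambda>\epsilon/a$ and $\lambda>\sigma$, and the latter implies $\sigma<1/2$. Hence Lemma 2 applies.

Following [3], run BOMP on $\mathbf y$ with its choices restricted to $\Omega$. For $0\le t<k$, let $S^t$ and $\mathbf r^t$ be the index set and the residual of this run after $t$ iterations. These objects and the event $F$ are determined by $(\mathbf D_\Omega,\mathbf n)$. Condition on a value of this pair for which $F$ holds.

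Then $\|\mathbf v_{S^t}\|>\lambda a>\epsilon$, so Lemma 3 applies to each $S^t$. By $F$ and (3), the right side of (2) is strictly larger than

$$
\frac{\lambda^2-\epsilon^2/a^2}{k-t}\ \ge\ \frac{kd(1+q)}{M(k-t)}.
$$

Let $\mathbf g^t=\mathbf r^t/\|\mathbf r^t\|$ and $\mathbf w_j^t=\sqrt M\,\mathbf D[j]^T\mathbf g^t$. Suppose that

$$
\|\mathbf w_j^t\|^2\le\frac{kd(1+q)}{k-t}\qquad\text{for all }j\notin\Omega,\ 0\le t<k. \tag{9}
$$

By Lemma 3 and induction on $t$, the unrestricted algorithm then makes the same choices as the restricted run. Thus $E$ occurs.

Under the conditioning, the $\mathbf g^t$ are fixed unit vectors and $\mathbf D_{\bar\Omega}$ keeps its Gaussian law. So each $\|\mathbf w_j^t\|^2$ in (9) has the $\chi^2_d$ distribution. There are $k(R-k)$ inequalities in (9), each with threshold at least $d(1+q)$. By Lemma 1(a), each fails with probability at most $p(q)$. Adding the probability that $F$ fails gives (4). ∎

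## Appendix D: Proof of Theorem 2

We apply Theorem 1(a) with $\zeta=L/\sqrt M$ and $q=Q$. Put

$$
u=\sqrt M-\sqrt{kd}-L,\qquad b=\beta_3/a=\sqrt{kd(1+Q)}.
$$

Condition (7) says that $u$ is at least the positive root of $(a-\beta_1)z^2-(2\beta_1\beta_2+\beta_3)z-\beta_1\beta_2^2$. Hence

$$
u>0,\qquad u(u-b)\ge\rho\,(u+\beta_2)^2.
$$

In particular $u\ge b\ge\sqrt{kd}$, so $\sqrt M=u+\sqrt{kd}+L\le2(u+\beta_2)$. Since $\epsilon/a\le\rho/2$ and $\rho<1$,

$$
M\epsilon^2/a^2\le\rho\,(u+\beta_2)^2\le u(u-b)\le u^2-b^2.
$$

Dividing by $M$ gives (3).

It remains to evaluate (4). The first error term is $e^{-L^2}=(\omega/N)^2$. For the second, the definitions of $\xi$ and $Q$ give $k(R-k)\le\omega\,Q^{3d/2+1}(e/256)^{d/2}$. Therefore

$$
k(R-k)\,p(Q)\le\frac{\omega}{\sqrt{\pi d}}\left(\frac{Q^3(1+Q)}{256}\,e^{1-Q}\right)^{d/2}\le\frac{e^{-d}\,\omega}{\sqrt{\pi d}}.
$$

The last step uses $Q^3(1+Q)/256\le\big((1+Q)/4\big)^4\le e^{Q-3}$, which follows from $z\le e^{z-1}$. This proves (8). ∎

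## Appendix E: Proof of Theorem 1(b)

Keep the notation and the conditioning of Appendix C. Only the estimate of the probability of (9) changes. Fix $j\notin\Omega$ and write

$$
\mathbf w^t=\mathbf w_j^t,\qquad Y_t=\|\mathbf w^t\|^2,\qquad A_t=\{Y_t\le d(1+q_{k-t})\}.
$$

The sets $S^t$ increase, so $\langle\mathbf r^s,\mathbf r^t\rangle=\|\mathbf r^t\|^2$ for $s\le t$. With $\kappa_t=\|\mathbf r^{t+1}\|/\|\mathbf r^t\|$, the vector $\mathbf g^{t+1}-\kappa_t\mathbf g^t$ is therefore orthogonal to $\mathbf g^0,\dots,\mathbf g^t$. It follows, as in [5], that

$$
\mathbf w^{t+1}=\kappa_t\mathbf w^t+\mathbf z,\qquad \mathbf z\sim\mathcal N\big(\mathbf 0,(1-\kappa_t^2)\mathbf I_d\big),
$$

with $\mathbf z$ independent of $\mathbf w^0,\dots,\mathbf w^t$. By rotation invariance, the conditional law of $Y_{t+1}$ given these vectors is that of

$$
\big(\kappa_t\sqrt{Y_t}+z_1\big)^2+z_2^2+\dots+z_d^2.
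$$

Thus $(Y_t)$ is a Markov chain. For a centered normal $z_1$, the probability $\mathrm P(|\mu+z_1|\le c)$ is nonincreasing in $\mu\ge0$. Consequently $\mathbb E[f(Y_{t+1})\mid Y_t]$ is nonincreasing in $Y_t$ whenever $f$ is bounded and nonincreasing.

Set $h_{k-1}=1$, and for $t<k-1$ define

$$
h_t(Y_t)=\mathrm P(A_{t+1}\cap\dots\cap A_{k-1}\mid Y_t)=\mathbb E\big[\mathbf 1_{A_{t+1}}h_{t+1}(Y_{t+1})\mid Y_t\big].
$$

Backward induction shows that every $h_t$ is nonincreasing. The indicator of $A_t$ is also a nonincreasing function of $Y_t$. Two nonincreasing functions $f,h$ of one variable $Y$ have nonnegative covariance, because $(f(Y)-f(Y'))(h(Y)-h(Y'))\ge0$ for an independent copy $Y'$. This is Chebyshev's association inequality, and it gives

$$
\mathrm P(A_t\cap\dots\cap A_{k-1})\ge\mathrm P(A_t)\,\mathrm P(A_{t+1}\cap\dots\cap A_{k-1}).
$$

Iterate this inequality and apply Lemma 1(a), noting that $p(q_t)\le p(q)\le1$. Block $j$ then satisfies all its constraints in (9) with probability at least $\prod_{t=1}^k(1-p(q_t))$. The $R-k$ incorrect blocks are conditionally independent, and $\mathrm P(F)\ge1-e^{-\zeta^2M}$. This proves (5). ∎
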